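# Multiplicative dual subgradient schemes for inconsistent linear programs: lexicographic selection and a sharp step length threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that the relaxed constraints of a linear program over a bounded polyhedron cannot be satisfied. The projected dual subgradient method still yields ergodic primal iterates that approach the best points among those of least Euclidean infeasibility. What remains of this property when the multipliers are updated multiplicatively? We show that the ergodic sequence then minimizes the largest violation, then the second largest, and so on, with the objective entering at violation level zero, but only down to a depth set by the step lengths. Assume exact subproblem solutions and nonincreasing, vanishing step lengths with divergent partial sums $\Lambda_t$. The depth is then $\Gamma=\liminf_t(\log t)/\Lambda_t$: every level less than $\Gamma$ below the least maximal violation $\bar z$ is resolved, and planar examples show that no greater depth can be guaranteed. Hence the objective is minimized over the lexicographically least infeasible points for all such programs if and only if $\Lambda_t=o(\log t)$. The harmonic step lengths $c/(t+1)$ achieve this for all programs with a given $\bar z$ if and only if $c\bar z<1$. For matrix games with payoffs in $[0,1]$, averaged best responses to multiplicative weights with these step lengths approach the nucleolus when $c<1$, and can fail to do so when $c>1$.

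**Mathematics Subject Classification** 90C05 · 90C29 · 90C46 · 91A05

## 1 Introduction and motivation

A subgradient method for a Lagrangian dual must keep the multipliers nonnegative, and there are two standard ways of doing so. One is to add a multiple of the subgradient and project. The other is to multiply each multiplier by an exponential of the corresponding constraint value. The second goes under the names of entropic mirror ascent and multiplicative weights, and it underlies many approximation algorithms for linear programs and games [4, 5, 9]. In both cases, primal solutions are recovered by averaging the Lagrangian subproblem solutions (see, e.g., [4, 13]).

For the additive update, Önnheim, Gustavsson, Strömberg, Patriksson and Larsson [14] determined what the averages do when the primal problem is inconsistent. The multipliers diverge, and the averages approach the points of least Euclidean infeasibility. For a linear program they also minimize the objective among those points. The usual conditions on the step lengths suffice, however large the infeasibility is.

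We ask which points the same averages select under the multiplicative update, and whether they still take the objective into account. Standard regret bounds show that the largest violation is minimized. They say nothing about the other constraints or the objective, whose weights in the Lagrangian become exponentially small in comparison. We show that these weights are nevertheless effective down to a precise depth. Unlike in the additive case, the answer depends on the constant in the harmonic step length rule.

## 2 Preliminaries and main result

We study the linear program to

$$
\text{minimize } f(x):=a_0^{T}x\quad\text{subject to}\quad g_i(x):=a_i^{T}x-b_i\le 0,\ \ i\in\mathcal I,\qquad x\in X, \tag{2.1}
$$

where $\mathcal I=\{1,\dots,m\}$ and $X\subset\mathbb R^n$ is a nonempty, bounded polyhedron. The program may be consistent or not. We write $g=(g_i)_{i\in\mathcal I}$ and $\mathcal I_0:=\mathcal I\cup\{0\}$. The Euclidean norm is denoted by $\|\cdot\|$, and the componentwise positive part by $[\,\cdot\,]_+$.

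### 2.1 The additive scheme and its multiplicative counterpart

Given multipliers $u^t\in\mathbb R^m_+$ and a tolerance $\epsilon_t\ge0$, a subproblem solution is any $x^t\in X$ with

$$
f(x^t)+(u^t)^Tg(x^t)\le\min_{x\in X}\{f(x)+(u^t)^Tg(x)\}+\epsilon_t. \tag{2.2}
$$

It is *exact* if $\epsilon_t=0$. Throughout, the step lengths satisfy

$$
\alpha_t>0,\qquad \alpha_t\to0,\qquad \Lambda_t:=\sum_{s=0}^{t-1}\alpha_s\to\infty, \tag{2.3}
$$

and the ergodic sequence is

$$
\bar x^t:=\frac1{\Lambda_t}\sum_{s=0}^{t-1}\alpha_sx^s,\qquad t\ge1. \tag{2.4}
$$

The following known result is our point of comparison; it is not used in the proofs.

**Proposition 2.1** (Selection by the additive scheme [14, Thm. 2.3(b)]) *Let $u^{t+1}=[u^t+\alpha_tg(x^t)]_+$, with exact subproblem solutions and $\sum_t\alpha_t^2<\infty$. Then the distance from $\bar x^t$ to the set of minimizers of $f$ over $\arg\min_{x\in X}\|[g(x)]_+\|$ tends to zero.*

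From now on the multipliers are generated by the *multiplicative scheme*

$$
u_i^0>0,\qquad u_i^{t+1}:=u_i^t\exp\big(\alpha_tg_i(x^t)\big),\qquad i\in\mathcal I. \tag{2.5}
$$

Since $g$ is affine, it follows that

$$
u_i^t=u_i^0\exp\big(\Lambda_tg_i(\bar x^t)\big),\qquad t\ge1. \tag{2.6}
$$

### 2.2 The lexicographic selection problem

Let $y^\downarrow$ denote the vector $y$ with its entries sorted in nonincreasing order, and define

$$
X_0^*:=\operatorname*{arg\,lexmin}_{x\in X}\,[g(x)]_+^\downarrow,\qquad
X_f^*:=\operatorname*{arg\,min}_{x\in X_0^*}f(x),\qquad
X^*:=\operatorname*{arg\,lexmin}_{x\in X_f^*}\,g(x)^\downarrow .
$$

These sets are nonempty and compact, since they arise from successive minimizations of continuous functions. The set $X_0^*$ consists of the lexicographically least infeasible points, and minimizing $f$ over it is the *selection problem*. For a consistent program, $X_f^*$ is the ordinary optimal set. The last step breaks the remaining ties by equalizing the slacks.

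Fix $x^*\in X^*$ and let

$$
f^*:=f(x^*),\qquad z:=g(x^*),\qquad z_0:=0,\qquad \bar z:=\max_{i\in\mathcal I_0}z_i=\min_{x\in X}\|[g(x)]_+\|_\infty .
$$

By Lemma 3.2 below, these quantities do not depend on $x^*$. We call $z_i$ the *level* of constraint $i$. The convention $z_0=0$ places the objective at level zero.

### 2.3 Outline and main result

By (2.6), the multiplier of a constraint at level $\zeta$ should be of order $e^{\zeta\Lambda_t}$. A single iteration changes the largest multipliers by about $\alpha_te^{\bar z\Lambda_t}$. Level $\zeta$ can therefore be expected to matter only if $\alpha_te^{(\bar z-\zeta)\Lambda_t}$ is small. This motivates defining the *depth* of a step length sequence as

$$
\Gamma:=\liminf_{t\to\infty}\frac{\log t}{\Lambda_t}\in[0,\infty]. \tag{2.7}
$$

The depth is $0$ for $\alpha_t=(t+1)^{-p}$ with $0<p<1$. It is $1/c$ for $\alpha_t=c/(t+1)$, and it is infinite for $\alpha_t=1/((t+2)\log(t+2))$.

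Section 3 characterizes the levels by a theorem of the alternative. Section 4 introduces a gap function for the constraints above a given level. Section 5 uses it to bound the multipliers, one level at a time. The following theorem and its corollary are proved in Sect. 6.

**Theorem 2.2** (Main result) *Apply the scheme (2.2)–(2.5) to the linear program (2.1).*

*(a) Let $\zeta\le\bar z$ and suppose that*

$$
\sum_t\alpha_t^2e^{(\bar z-\zeta)\Lambda_t}<\infty\qquad\text{and}\qquad\sum_t\alpha_t\epsilon_te^{-\zeta\Lambda_t}<\infty. \tag{2.8}
$$

*Then, for $i\in\mathcal I$,*

$$
g_i(\bar x^t)=z_i+O(1/\Lambda_t)\ \text{ if } z_i\ge\zeta,\qquad g_i(\bar x^t)\le\zeta+O(1/\Lambda_t)\ \text{ if } z_i<\zeta .
$$

*If $\zeta\le0$, then $\operatorname{dist}(\bar x^t;X_f^*)=O(1/\Lambda_t)$. If $\zeta\le\min_{i\in\mathcal I_0}z_i$, then $\operatorname{dist}(\bar x^t;X^*)=O(1/\Lambda_t)$.*

*(b) If $\{\alpha_t\}$ is nonincreasing and the subproblem solutions are exact, then (2.8) holds whenever $0\le\bar z-\zeta<\Gamma$.*

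*(c) Let $\{\alpha_t\}$ be nonincreasing and let $\gamma>\Gamma$. There are two programs (2.1), with $n=2$ and $m\le3$, such that for every $u^0>0$ and every choice of exact subproblem solutions among the extreme points of $X$:*

- *in the first, $\bar z=\gamma$ and $\limsup_tf(\bar x^t)>f^*$;*
- *in the second, $0<z_3<\bar z-\gamma\le\limsup_tg_3(\bar x^t)$.*

Say that a step length sequence *solves the selection problem* of a program if $\operatorname{dist}(\bar x^t;X_f^*)\to0$ for every $u^0>0$ and every choice of exact subproblem solutions.

**Corollary 2.3** (Universal and harmonic step lengths)

*(a) A nonincreasing sequence satisfying (2.3) solves the selection problem of every program (2.1) if and only if $\Lambda_t=o(\log t)$. In that case $\operatorname{dist}(\bar x^t;X^*)\to0$ as well.*

*(b) Let $c>0$ and $\gamma\ge0$. The sequence $\alpha_t=c/(t+1)$ solves the selection problem of every program (2.1) with $\bar z=\gamma$ if and only if $c\gamma<1$.*

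The case $\zeta=\bar z$ of Theorem 2.2(a) is essentially the classical guarantee for multiplicative weights [4, 5, 9]. The contribution here concerns the lower levels and the threshold.

Inconsistent programs have also been studied for augmented Lagrangian methods [3, 6] and, through unbounded convex objectives, for accelerated gradient methods [17]. In those works a Euclidean residual is selected. The augmented Lagrangian methods of [2, 20] handle priorities among constraints, which the user prescribes. In (2.5), the order of the constraints is not known in advance and is found by the iteration.

The lexicographic solution itself is classical. It appears as the strict Chebyshev approximation [8] and as the nucleolus [15, 18]. For consistent linear programs, Cominetti and San Martín [7] obtained it as the limit of exact minimizers of an exponential penalty function. Abernethy, Schapire and Syed [1] proved that sufficiently accurate minimizers of an exponential loss converge to the lexicographic optimum over a polytope. These limit theorems require a penalty problem to be solved accurately for each parameter value, whereas (2.5) solves one linear subproblem before moving on. The relation between multiplicative weights and lexicographic optimality in games is discussed in [1, 19]. We know of no earlier result that determines the step lengths for which a given level, or the objective of an inconsistent program, is resolved.

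Section 7 contains two examples and the application to matrix games, and Sect. 8 concludes.

## 3 A theorem of the alternative for the levels

Let $T$ be the cone generated by $X-x^*$. Since $X$ is a polyhedron, $T$ is a polyhedral cone, and there is an $r>0$ such that

$$
x^*+rh\in X\qquad\text{for all }h\in T\text{ with }\|h\|\le1. \tag{3.1}
$$

For $\eta\le\bar z$, let $J(\eta):=\{i\in\mathcal I_0: z_i\ge\eta\}$. This set contains the index $0$ exactly when $\eta\le0$. The next result is a version of Kohlberg's criterion [12] that includes the objective.

**Proposition 3.1** (Certificates for the levels) *Let $\eta\le\bar z$.*

*(a) If $h\in T$ and $a_i^Th\le0$ for all $i\in J(\eta)$, then $a_i^Th=0$ for all $i\in J(\eta)$.*

*(b) There are numbers $p_i>0$, $i\in J(\eta)$, such that $\sum_{i\in J(\eta)}p_ia_i^Th\ge0$ for all $h\in T$.*

*Proof* (a) Let $x=x^*+sh$, with $s>0$ so small that $x\in X$ and all strict inequalities among the numbers $z_0,\dots,z_m$ persist when $z$ is replaced by $g(x)$.

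Suppose that $\eta>0$. The first $|J(\eta)|$ entries of $[g(x)]_+^\downarrow$ are the values $g_i(x)$, $i\in J(\eta)$. None of them exceeds the corresponding entry of $[z]_+^\downarrow$. If some $a_i^Th$ were negative, their sum would be smaller, contradicting $x^*\in X_0^*$.

If $\eta\le0$, then $[g(x)]_+\le[z]_+$ and $f(x)\le f^*$. Hence $x\in X_f^*$ and $a_0^Th=0$. The same comparison, applied to $g(x)^\downarrow$, gives the remaining equalities because $x^*\in X^*$.

(b) By (a), the polyhedral cone $\{(a_i^Th)_{i\in J(\eta)}:h\in T\}+\mathbb R_+^{J(\eta)}$ contains no negative of a coordinate vector. Separating it from the $i$th of these gives a nonnegative vector that satisfies the required inequality and has a positive $i$th entry. The sum of these vectors is the desired $p$. □

**Lemma 3.2** (Description of the solution sets) *It holds that*

$$
X_f^*=\{x\in X: g(x)\le[z]_+,\ f(x)\le f^*\},\qquad X^*=\{x\in X:g(x)=z,\ f(x)=f^*\}.
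$$

*Proof* The inclusions "$\supseteq$" are immediate. Let $x\in X_f^*$, so that $f(x)=f^*$ and $[g(x)]_+$ is a permutation of $[z]_+$. Let $\eta>0$ be a level such that $g_i(x)=z_i$ whenever $z_i>\eta$. The remaining entries of $g(x)$ are then at most $\eta$. Proposition 3.1(a), with $h=x-x^*$, gives $g_i(x)=z_i$ also when $z_i=\eta$. Descending through the positive levels yields $g(x)\le[z]_+$. If $x\in X^*$, then $g(x)$ is a permutation of $z$, and the descent continues through all the levels. □

## 4 An exponential potential and an associated gap function

In Sects. 4 and 5, $C$ denotes positive constants that may change from line to line. They may depend on the data and on the run, but not on $t$.

### 4.1 The potential and the gap

Fix $\zeta\le\bar z$. Let $\zeta_1>\dots>\zeta_K$ be the elements of $\{z_i:i\in J(\zeta)\}\cup\{\zeta\}$, so that $\zeta_1=\bar z$ and $\zeta_K=\zeta$. Put

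$$
J_0:=\emptyset,\qquad J_k:=J(\zeta_k),\qquad\lambda_k^t:=e^{\zeta_k\Lambda_t}.
$$

Then $z_i=\zeta_k$ for $i\in J_k\setminus J_{k-1}$. Moreover, $\lambda_1^t\ge\dots\ge\lambda_K^t$ and $\lambda_1^t\ge1$. Further, let

$$
d^t:=x^t-x^*\in T,\qquad w^t:=\sum_{s<t}\alpha_sd^s=\Lambda_t(\bar x^t-x^*)\in T,\qquad u_0^t:=1 .
$$

For $(\tau,w)\in\mathbb R\times\mathbb R^n$, define the jointly convex functions

$$
\psi_0(\tau,w):=a_0^Tw,\qquad\psi_i(\tau,w):=u_i^0e^{z_i\tau+a_i^Tw}\ \ (i\in\mathcal I),\qquad\Psi_k:=\sum_{i\in J_k}\psi_i .
$$

By (2.6), $\psi_i(\Lambda_t,w^t)=u_i^t$ for $i\in\mathcal I$. For every $i\in\mathcal I_0$, we have $\partial_\tau\psi_i=z_i\psi_i$ and $\nabla_w\psi_i(\Lambda_t,w^t)=u_i^ta_i$.

We measure the imbalance of the multipliers in $J_k$, and the size of the others, by

$$
\sigma_k^t:=\max_{h\in T,\ \|h\|\le1}\Big(-\sum_{i\in J_k}u_i^ta_i^Th\Big)\ge0,\qquad R_k^t:=\sum_{i\in\mathcal I_0\setminus J_k}u_i^t .
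$$

Let $\sigma^t$ be defined like $\sigma_k^t$, with $\mathcal I_0$ in place of $J_k$. Then

$$
\sigma_k^t\le\sigma^t+CR_k^t, \tag{4.1}
$$

and (2.2) and (3.1) give

$$
\sum_{i\in\mathcal I_0}u_i^ta_i^Td^t\le\epsilon_t-r\sigma^t. \tag{4.2}
$$

The *gap* of the first $k$ levels is defined by $E_0^t:=0$ and, for $k\geq1$,

$$
E_k^t:=\Psi_k(\Lambda_t,w^t)-\min_{h\in T}\Psi_k(\Lambda_t,w^t+h)\ge0. \tag{4.3}
$$

The minimum is attained. Indeed, the minimand depends only on $y=(a_i^Th)_{i\in J_k}$, which ranges over a closed cone on which $p^Ty\ge0$, with $p$ as in Proposition 3.1(b). Up to a constant it equals $\sum_{i\in J_k\setminus\{0\}}u_i^te^{y_i}$, plus $y_0$ if $0\in J_k$. In either case its sublevel sets in the cone are bounded.

The minimum in (4.3) is taken over a cone with apex at the current point $w^t$. This cone can only shrink from one iteration to the next, a fact used in Proposition 4.3.

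### 4.2 Estimates of the gap

The multipliers in $J_k$ have very different magnitudes, and we need a separate estimate for each of them. To obtain these we use conformal decompositions [16], in the manner of proximity theorems for separable convex minimization [10].

**Lemma 4.1** (Conformal generators) *There is a finite set $\mathcal V\subset T$ of unit vectors such that every $h\in T$ can be written as $h=\sum_{v\in\mathcal V}\beta_vv$, with $\beta_v\ge0$ and with the following property. If $\beta_v>0$, $i\in\mathcal I_0$ and $a_i^Tv\ne0$, then $a_i^Th$ has the sign of $a_i^Tv$, and $|a_i^Th|\ge\beta_v|a_i^Tv|$.*

*Proof* Intersect $T$ with one of the sets $\{h:a_i^Th\ge0\}$ and $\{h:a_i^Th\le0\}$ for each $i\in\mathcal I_0$. This gives finitely many polyhedral cones that cover $T$. Let $\mathcal V$ consist of unit generators of all of them, and expand $h$ in the generators of a cone that contains it. No cancellation then occurs in the sums $a_i^Th=\sum_v\beta_va_i^Tv$. □

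**Lemma 4.2** (Level by level estimates) *Let $1\le k<K$, and suppose that $\{a_i^Tw^t\}$ is bounded for each $i\in J_k$. Then, for every $t$, there are a minimizer $h^t$ in (4.3) and a number $\beta_t\ge\|h^t\|$ such that*

$$
\beta_t\le C\min\{1,\ \sigma_k^t/\lambda_k^t\},\qquad\lambda_k^t\beta_t^2/C\le E_k^t\le\beta_t\sigma_k^t. \tag{4.4}
$$

*Moreover, the differences $B_l^t:=\Psi_l(\Lambda_t,w^t)-\Psi_l(\Lambda_t,w^t+h^t)$ satisfy*

$$
B_l^t\le\big(\beta_t+C\lambda_{l+1}^t/\lambda_l^t\big)\sigma_k^t,\qquad1\le l<k. \tag{4.5}
$$

*Proof* We suppress the index $t$. By the hypothesis,

$$
\lambda_j/C\le u_i\le C\lambda_j,\qquad i\in J_j\setminus J_{j-1},\quad j\le k. \tag{4.6}
$$

Decompose a minimizer $h$ as in Lemma 4.1. Discard the generators that are orthogonal to all $a_i$, $i\in J_k$; this does not change the values $a_i^Th$, $i\in J_k$. Call a remaining generator *active* if $\beta_v>0$, and put $\beta:=\sum_v\beta_v\ge\|h\|$.

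Let $\hat u_i:=u_ie^{a_i^Th}$ for $i\in J_k\setminus\{0\}$, and let $\hat u_0:=1$. Since $h$ can be moved in both directions along an active generator without leaving $T$, optimality gives

$$
\sum_{i\in J_k}\hat u_ia_i^Tv=0\qquad\text{for every active }v. \tag{4.7}
$$

Let $\kappa>0$ be a lower bound on the nonzero numbers $|a_i^Tv|$, $i\in\mathcal I_0$, $v\in\mathcal V$.

*The coefficients are bounded.* Fix an active $v$, and let $j=j(v)\le k$ be the least index such that $a_i^Tv\neq0$ for some $i\in J_j$. Let $P$ and $N$ be the sets of those $i\in J_k$ for which $a_i^Tv$ is positive and negative, respectively. Both sets are disjoint from $J_{j-1}$, and $P$ meets $J_j$ by Proposition 3.1(a). By (4.7),

$$
\Sigma:=\sum_{i\in P}\hat u_ia_i^Tv=\sum_{i\in N}\hat u_i|a_i^Tv| .
$$

We have $\hat u_i\ge u_i$ on $P$ and $\hat u_i\le u_i$ on $N$, so (4.6) gives $\lambda_j/C\le\Sigma\le C\lambda_j$. If $0\notin P$, Lemma 4.1 improves the lower bound by the factor $e^{\kappa\beta_v}$. If $0\notin N$, it improves the upper bound by the factor $e^{-\kappa\beta_v}$. At least one of these cases occurs, so $\beta_v\le C$. Consequently $\beta\le C$, and $u_i/C\le\hat u_i\le Cu_i$ for $i\in J_k$.

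*The coefficients are controlled by the imbalance.* One of the sets $P$ and $N$ does not contain $0$. Since $\Sigma\ge\lambda_j/C$, that set contains an index $i(v)\ne0$ with

$$
u_{i(v)}\ge\lambda_{j(v)}/C\qquad\text{and}\qquad|a_{i(v)}^Th|\ge\kappa\beta_v. \tag{4.8}
$$

By (4.7),

$$
\sum_{i\in J_k}(\hat u_i-u_i)a_i^Tv=-\sum_{i\in J_k}u_ia_i^Tv\le\sigma_k .
$$

Every term on the left is nonnegative by Lemma 4.1. By (4.8) and the boundedness of $h$, the term with index $i(v)$ is at least $\lambda_{j(v)}\beta_v/C$. Hence

$$
\beta_v\le C\sigma_k/\lambda_{j(v)}. \tag{4.9}
$$

This proves the first inequality in (4.4).

*Bounds on the gap.* Equation (4.7) implies $\sum_{i\in J_k}\hat u_ia_i^Th=0$. Adding this sum to $E_k$, and using (4.8) and the boundedness of $h$, we obtain

$$
E_k=\sum_{i\in J_k\setminus\{0\}}\hat u_i\big(e^{-a_i^Th}-1+a_i^Th\big)\ge\lambda_k\beta^2/C .
$$

For $l\le k$, let $h_l:=\sum_{j(v)\le l}\beta_vv\in T$. Then $a_i^Th_l=a_i^Th$ for $i\in J_l$, so convexity gives

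$$
\Psi_l(\Lambda,w)-\Psi_l(\Lambda,w+h)\le\sigma_l\|h_l\| .
$$

For $l=k$ this yields $E_k\le\beta\sigma_k$. For $l<k$, (4.6) gives $\sigma_l\le\sigma_k+C\lambda_{l+1}$, while (4.9) gives $\|h_l\|\le\min\{\beta,\,C\sigma_k/\lambda_l\}$. These two bounds yield (4.5). □

### 4.3 The change of the gap in one iteration

**Proposition 4.3** (A recursion for the gap) *Under the assumptions of Lemma 4.2, let*

$$
\rho_t:=C\Big(\beta_t+\sum_{l=1}^{k-1}\lambda_{l+1}^t/\lambda_l^t\Big),
$$

*with $C$ sufficiently large. Then, for $j\in\{k,k+1\}$,*

$$
\frac{E_k^{t+1}}{\lambda_j^{t+1}}-\frac{E_k^t}{\lambda_j^t}\le\frac{\alpha_t}{\lambda_j^t}\Big(\sum_{i\in J_k}u_i^ta_i^Td^t+\rho_t\sigma_k^t+C\alpha_t\lambda_1^t\Big). \tag{4.10}
$$

*Proof* Write $\psi_i:=\psi_i(\Lambda_t,w^t)$ and $\hat\psi_i:=\psi_i(\Lambda_t,w^t+h^t)$. The sequences $\{\alpha_t\}$ and $\{d^t\}$ are bounded, and $u_i^t\le C\lambda_1^t$ for $i\in J_k$. A second-order expansion therefore gives

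$$
\Psi_k(\Lambda_{t+1},w^{t+1})\le\Psi_k(\Lambda_t,w^t)+\alpha_t\sum_{i\in J_k}\big(u_i^ta_i^Td^t+z_i\psi_i\big)+C\alpha_t^2\lambda_1^t .
$$

Next, $w^{t+1}+h^{t+1}=w^t+h'$, where $h':=\alpha_td^t+h^{t+1}\in T$. The optimality of $h^t$ means that $\nabla_w\Psi_k(\Lambda_t,w^t+h^t)^T(h'-h^t)\ge0$. By the joint convexity of $\Psi_k$,

$$
\Psi_k(\Lambda_{t+1},w^{t+1}+h^{t+1})\ge\Psi_k(\Lambda_t,w^t+h^t)+\alpha_t\sum_{i\in J_k}z_i\hat\psi_i .
$$

Subtracting the two inequalities, we obtain

$$
E_k^{t+1}\le E_k^t+\alpha_tQ_t+C\alpha_t^2\lambda_1^t,\qquad Q_t:=\sum_{i\in J_k}\big(u_i^ta_i^Td^t+z_i(\psi_i-\hat\psi_i)\big).
$$

Both $E_k^t$ and $|Q_t|$ are at most $C\lambda_1^t$, by (4.4), (4.6) and $z_0=0$. Multiplication by $e^{-\zeta_j\alpha_t}=1-\zeta_j\alpha_t+O(\alpha_t^2)$ thus gives

$$
e^{-\zeta_j\alpha_t}E_k^{t+1}\le E_k^t+\alpha_t(Q_t-\zeta_jE_k^t)+C\alpha_t^2\lambda_1^t .
$$

Finally, summation by parts over the levels shows that

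$$
Q_t-\zeta_jE_k^t-\sum_{i\in J_k}u_i^ta_i^Td^t=\sum_{i\in J_k}(z_i-\zeta_j)(\psi_i-\hat\psi_i)=\sum_{l=1}^{k-1}(\zeta_l-\zeta_{l+1})B_l^t+(\zeta_k-\zeta_j)E_k^t .
$$

All coefficients on the right are nonnegative, so (4.4) and (4.5) bound this expression by $\rho_t\sigma_k^t$. Division by $\lambda_j^t$ completes the proof. □

## 5 Growth rates of the dual sequence

In this section we assume (2.8). It implies that

$$
\sum_t\alpha_t^2<\infty\qquad\text{and}\qquad\sum_t\frac{\alpha_t(\epsilon_t+\alpha_t\lambda_1^t)}{\lambda_k^t}<\infty,\quad k=1,\dots,K. \tag{5.1}
$$

Comparison with an integral also shows that

$$
\sum_t\alpha_te^{-\nu\Lambda_t}<\infty\qquad\text{for every }\nu>0. \tag{5.2}
$$

We say that *level $k$ is resolved* if $\{a_i^Tw^t\}$ is bounded for each $i\in J_k$, and

$$
R_k^t\le C\lambda_k^t,\qquad\sum_t\frac{\alpha_t(\sigma^t+R_k^t)}{\lambda_k^t}<\infty. \tag{5.3}
$$

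**Lemma 5.1** (Resolved levels cause only summable errors) *If $1\le k<K$ and level $k$ is resolved, then the sequence in Proposition 4.3 satisfies $\rho_t\to0$ and $\sum_t\alpha_t\rho_t<\infty$.*

*Proof* By (4.1) and (5.3), $\sum_t\alpha_t\sigma_k^t/\lambda_k^t<\infty$. Hence (4.4) gives

$$
\sum_t\alpha_t\beta_t<\infty\qquad\text{and}\qquad\sum_t\alpha_tE_k^t/\lambda_k^t<\infty .
$$

The first of these, together with (5.2), yields $\sum_t\alpha_t\rho_t<\infty$.

By (4.2), $\sum_{i\in J_k}u_i^ta_i^Td^t\le\epsilon_t+CR_k^t$. Since $\{\rho_t\}$ is bounded, (4.10) with $j=k$, (5.1) and (5.3) show that the increments of the nonnegative sequence $\{E_k^t/\lambda_k^t\}$ are bounded above by a summable sequence. It therefore converges. Its limit is zero, because $\sum_t\alpha_t=\infty$ while $\sum_t\alpha_tE_k^t/\lambda_k^t<\infty$. By (4.4), $\beta_t\to0$, and so $\rho_t\to0$. □

**Theorem 5.2** (Resolution of all levels down to $\zeta$) *If (2.8) holds, then the levels $1,\dots,K$ are resolved.*

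*Proof* Let $0\le k<K$, and assume that level $k$ is resolved if $k\ge1$. We show that level $k+1$ is resolved. For $k=0$, put $\rho_t:=0$ and $\sigma_0^t:=0$; then (4.10) with $j=1$ holds trivially. Write

$$
\eta:=\zeta_{k+1},\qquad\mu_t:=\lambda_{k+1}^t,\qquad S_t:=\sum_{i\in\mathcal I\setminus J_k}u_i^t,\qquad S'_t:=\sum_{i\in\mathcal I\setminus J_{k+1}}u_i^t .
$$

Let $\chi_0$ and $\chi_+$ be the indicators of the cases $\eta=0$ and $\eta>0$, respectively. Since zero is one of the levels, $0\in J_k$ holds exactly when $\eta<0$. Therefore

$$
R_k^t=S_t+\chi_0+\chi_+\le S_t+\mu_t,\qquad R_{k+1}^t=S_t'+\chi_+ . \tag{5.4}
$$

*A Lyapunov sequence.* Define

$$
V_t:=\frac{E_k^t+S_t}{\mu_t}+\chi_0\,a_0^Tw^t+C_0 .
$$

We claim that the constant $C_0\ge1$ can be chosen such that

$$
V_t\ge1+S_t/(2\mu_t)\qquad\text{for all }t. \tag{5.5}
$$

Only the case $\eta=0$, in which $\mu_t=1$, needs an argument. Proposition 3.1(b) gives

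$$
a_0^Tw^t\ge-\sum_{i\in J_{k+1}\setminus\{0\}}\frac{p_i}{p_0}\,a_i^Tw^t .
$$

The terms with $i\in J_k$ are bounded. For the others, $z_i=0$, and so $(p_i/p_0)\,a_i^Tw^t=(p_i/p_0)\log(u_i^t/u_i^0)\le u_i^t/2+C$. Thus $a_0^Tw^t\ge-S_t/2-C$, which proves the claim.

*Its increments.* For $i\in\mathcal I$,

$$
\frac{u_i^{t+1}}{\mu_{t+1}}=\frac{u_i^t}{\mu_t}\exp\big(\alpha_t(z_i-\eta+a_i^Td^t)\big).
$$

We have $z_i=\eta$ for $i\in J_{k+1}\setminus J_k$, and there is a $\nu>0$ such that $z_i\le\eta-\nu$ for $i\notin J_{k+1}$. Hence

$$
\frac{S_{t+1}}{\mu_{t+1}}-\frac{S_t}{\mu_t}\le\frac{\alpha_t}{\mu_t}\Big(\sum_{i\in\mathcal I\setminus J_k}u_i^ta_i^Td^t-\nu S_t'+C\alpha_tS_t\Big).
$$

Add to this the inequality (4.10) with $j=k+1$, and the increment $\chi_0\alpha_ta_0^Td^t$. The terms that are linear in $d^t$ combine to

$$
\frac{\alpha_t}{\mu_t}\Big(\sum_{i\in\mathcal I_0}u_i^ta_i^Td^t-\chi_+a_0^Td^t\Big).
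$$

By (4.2) and (4.1), it follows that

$$
V_{t+1}-V_t\le\frac{\alpha_t}{\mu_t}\Big(-(r-\rho_t)\sigma^t-\nu S'_t+C\rho_tR_k^t+C\alpha_tS_t+\epsilon_t+C\alpha_t\lambda_1^t+C\chi_+\Big).
$$

By (5.4) and (5.5), both $R_k^t/\mu_t$ and $S_t/\mu_t$ are at most $CV_t$. By Lemma 5.1, $\rho_t\le r/2$ for all large $t$. For these $t$,

$$
V_{t+1}\le\big(1+C\alpha_t\rho_t+C\alpha_t^2\big)V_t-\frac{\alpha_t}{\mu_t}\Big(\frac r2\sigma^t+\nu S_t'\Big)+\frac{\alpha_t}{\mu_t}\big(\epsilon_t+C\alpha_t\lambda_1^t+C\chi_+\big).
$$

The last term is summable by (5.1) and (5.2). The sequence $\{\alpha_t\rho_t+\alpha_t^2\}$ is summable by Lemma 5.1 and (5.1). Hence $\{V_t\}$ is bounded, and summing the inequality then gives $\sum_t\alpha_t(\sigma^t+S_t')/\mu_t<\infty$.

*Conclusion.* By (5.5), $S_t\le C\mu_t$. Together with (5.4) and (5.2), this establishes (5.3) for level $k+1$. It also shows that $a_i^Tw^t=\log(u_i^t/(u_i^0\mu_t))$ is bounded above for each $i\in J_{k+1}\setminus J_k$ with $i\ne0$. If $\eta=0$, then $a_0^Tw^t\le V_t$ is bounded above too. Thus $\{a_i^Tw^t\}$ is bounded above for every $i\in J_{k+1}$. Since $w^t\in T$, Proposition 3.1(b) shows that these sequences are also bounded below. □

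## 6 Primal convergence and its limits

### 6.1 Convergence within the depth

*Proof of Theorem 2.2(a)* By Theorem 5.2, level $K$ is resolved. If $i\in\mathcal I$ and $z_i\ge\zeta$, then $\Lambda_t(g_i(\bar x^t)-z_i)=a_i^Tw^t$ is bounded. If $z_i<\zeta$, then $u_i^t\le Ce^{\zeta\Lambda_t}$, and (2.6) gives $g_i(\bar x^t)\le\zeta+O(1/\Lambda_t)$. If $\zeta\le0$, then $\Lambda_t(f(\bar x^t)-f^*)=a_0^Tw^t$ is bounded as well.

By Hoffman's theorem [11], the distance to the solution set of a consistent linear system is at most a constant times the largest residual. Applying this to the two systems in Lemma 3.2 gives the distance estimates. □

**Lemma 6.1** (The meaning of the depth) *Let $\{\alpha_t\}$ be nonincreasing and satisfy (2.3).*

*(a) If $0\le\gamma<\Gamma$, then $\sum_t\alpha_t^2e^{\gamma\Lambda_t}<\infty$.*

*(b) If $\gamma>\Gamma$, then $\limsup_t\alpha_te^{\gamma\Lambda_t}=\infty$.*

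*Proof* (a) Take $\gamma'\in(\gamma,\Gamma)$. For large $t$, we have $\Lambda_t\le(\log t)/\gamma'$, and monotonicity gives $\alpha_t\le\Lambda_t/t$. The terms of the series are therefore $O(t^{\gamma/\gamma'-2}\log^2t)$.

(b) If $\{\alpha_te^{\gamma\Lambda_t}\}$ were bounded, then so would be the increments of $\{e^{\gamma\Lambda_t}\}$. This would give $e^{\gamma\Lambda_t}=O(t)$, and hence $\Gamma\ge\gamma$. □

*Proof of Theorem 2.2(b)* Apply Lemma 6.1(a) with $\gamma=\bar z-\zeta$. □

### 6.2 Failure beyond the depth

All the polyhedral counterexamples are based on the data

$$
X=\operatorname{conv}\{(\pm1,0),(\pm2,1)\},\qquad g_1(x)=\bar z+\delta x_1,\qquad g_2(x)=\bar z-\delta x_1, \tag{6.1}
$$

where $\bar z>0$ and $\delta>0$. The objective and any further constraint will depend on $x_2$ only, and will favour $x_2=0$. The point $x^*=(0,0)$ can be reached by mixing the two lower vertices. However, each use of one of them unbalances $u_1$ and $u_2$, and a large imbalance makes an upper vertex optimal.

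**Lemma 6.2** (Forced visits to the upper vertices) *Consider a program with the data (6.1). Suppose that the Lagrangian at iteration $t$ equals $\delta(u_1^t-u_2^t)x_1+\omega_tx_2$ plus a constant, where $0<\omega_t\le\Omega e^{(\bar z-\gamma)\Lambda_t}$ for some $\Omega,\gamma>0$. Let each $x^t$ be an exact subproblem solution and an extreme point of $X$. Put $D:=\Omega/\big(\delta^2\sqrt{u_1^0u_2^0}\,\big)$.*

*(a) If $\alpha_te^{\gamma\Lambda_t}>D$, then $x_2^t+x_2^{t+1}\ge1$.*

*(b) If $\{\alpha_t\}$ is nonincreasing and $\gamma>\Gamma$, then $\limsup_t\bar x_2^t\ge\frac12(1-\Gamma/\gamma)$.*

*Proof* (a) Let $s_t:=\frac12\log(u_1^t/u_2^t)$. Then

$$
s_{t+1}=s_t+\delta\alpha_tx_1^t,\qquad u_1^t-u_2^t=2\sqrt{u_1^0u_2^0}\;e^{\bar z\Lambda_t}\sinh s_t .
$$

A lower vertex can be optimal only if $\delta|u_1^t-u_2^t|\le\omega_t$. Since $|s|\le|\sinh s|$, it follows that $x_2^t=0$ implies $|s_t|\le\frac12\delta De^{-\gamma\Lambda_t}$. If $x_2^t=x_2^{t+1}=0$, then $|x_1^t|=1$, and so

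$$
\delta\alpha_t=|s_{t+1}-s_t|\le\delta De^{-\gamma\Lambda_t}.
$$

This proves (a).

(b) Take $\gamma'\in(\Gamma,\gamma)$. By Lemma 6.1(b), there are arbitrarily large $t_2$ with $\alpha_{t_2}e^{\gamma'\Lambda_{t_2}}>D$. Let $t_1$ be the first index such that $\gamma\Lambda_{t_1}\ge\gamma'\Lambda_{t_2}$. By monotonicity, $\alpha_te^{\gamma\Lambda_t}>D$ for $t_1\le t\le t_2$. Part (a) and monotonicity then give

$$
2\Lambda_{t_2}\bar x_2^{t_2}\ge\sum_{t=t_1}^{t_2-2}\alpha_{t+1}\big(x_2^t+x_2^{t+1}\big)\ge\Lambda_{t_2}-\Lambda_{t_1+1}\ge\Big(1-\frac{\gamma'}{\gamma}\Big)\Lambda_{t_2}-2\alpha_0. \tag{6.2}
$$

Let $t_2\to\infty$, and then let $\gamma'\downarrow\Gamma$. □

*Proof of Theorem 2.2(c)* For the first program, take (6.1) with $\delta=1$ and $\bar z=\gamma$, and let $f(x)=x_2$. Then $X_f^*=\{(0,0)\}$ and $f^*=0$. Lemma 6.2 applies with $\omega_t=\Omega=1$, and it gives $\limsup_tf(\bar x^t)\ge\frac12(1-\Gamma/\gamma)>0$.

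For the second program, take (6.1) with $\delta=1$ and $\bar z=\gamma+2$. Let $f=0$, and add the constraint function $g_3(x)=1+Lx_2$, where $L:=2/(1-\Gamma/\gamma)$. Then $x^*=(0,0)$ and $z_3=1<2=\bar z-\gamma$. Suppose that $\limsup_tg_3(\bar x^t)<2$. By (2.6), $\omega_t=Lu_3^t\le\Omega e^{2\Lambda_t}$ for some $\Omega$. Lemma 6.2(b) then gives $\limsup_tg_3(\bar x^t)\ge2$, a contradiction. □

*Proof of Corollary 2.3* (a) The condition $\Lambda_t=o(\log t)$ means that $\Gamma=\infty$. In that case, apply Theorem 2.2(a) and (b) with $\zeta=\min_{i\in\mathcal I_0}z_i$. Otherwise, use the first program of Theorem 2.2(c).

(b) Here $\Gamma=1/c$. If $c\gamma<1$, apply Theorem 2.2(a) and (b) with $\zeta=0$. If $c\gamma\ge1$, take (6.1) with $\delta=1$, $\bar z=\gamma$ and $f(x)=x_2$. Choose $u^0$ such that $D=1/\sqrt{u_1^0u_2^0}<c$, and use extreme subproblem solutions. Since $\Lambda_t\ge c\log(t+1)$, we have $\alpha_te^{\gamma\Lambda_t}\ge c>D$ for all $t$. By Lemma 6.2(a), the first two inequalities in (6.2) hold with $t_1=0$ and any $t_2$. Hence $\liminf_tf(\bar x^t)\ge1/2>f^*$. □

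## 7 Illustrations and a result on matrix games

### 7.1 Two examples

The two updates can differ even when they aim at the same point. Take (6.1) with $\delta=1$, $\bar z=2$ and $f(x)=x_2$. The Euclidean and the lexicographic selection problems both have the unique solution $(0,0)$. Let the subproblem solutions be exact extreme points. With $\alpha_t=1/(t+1)$, the additive scheme gives $\bar x^t\to(0,0)$, by Proposition 2.1. For the multiplicative scheme with the same step lengths, $\alpha_te^{2\Lambda_t}\to\infty$. By Lemma 6.2(a), eventually at least one of any two consecutive subproblem solutions has the worst possible objective value. With $\alpha_t=1/(3(t+1))$, however, the multiplicative scheme gives $\bar x^t\to(0,0)$, by Corollary 2.3(b).

The second example shows that polyhedrality cannot simply be dropped from Theorem 2.2(a). Let

$$
X=\{x\in\mathbb R^3_+: x_2^2\le x_1x_3,\ x_1\le x_3\le1\},\qquad f(x)=x_3,\quad g_1(x)=6+x_1,\quad g_2(x)=5-x_2 .
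$$

This set is compact and convex, and $X_f^*=\{0\}$. By (2.5), $u_1^t\le u_1^0e^{7\Lambda_t}$ and $u_2^t\ge u_2^0e^{4\Lambda_t}$. Let $s=2/u_2^t$. For large $t$, the point $(s^2,s,1)$ belongs to $X$, and the linear part of the Lagrangian there equals $-1+4u_1^t/(u_2^t)^2<0$. Every nonzero $x\in X$ satisfies $x_3>0$ and $x/x_3\in X$, so all exact subproblem solutions then have $x_3=1$. Consequently $f(\bar x^t)\to1$, for all step lengths satisfying (2.3).

### 7.2 The nucleolus of a matrix game

Let $A\in[0,1]^{m\times n}$, let $X$ be the unit simplex, and put $f=0$ and $g(x)=Ax$. The scheme (2.5) is then the procedure of Freund and Schapire [9], with variable step lengths: the maximizing player uses multiplicative weights, and the minimizing player replies with a best response $x^t$. The set $X^*$ consists of the strategies that lexicographically minimize $(Ax)^\downarrow$. It is the nucleolus of the game [15].

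**Theorem 7.1** (Convergence to the nucleolus) *Let $\{\alpha_t\}$ be nonincreasing and satisfy (2.3).*

*(a) If $\Gamma>1$, then $\operatorname{dist}(\bar x^t;X^*)=O(1/\Lambda_t)$ for every $A\in[0,1]^{m\times n}$, every $u^0>0$ and every choice of exact best responses.*

*(b) If $\Gamma<1$, then there is an $A\in[0,1]^{3\times4}$ for which $\limsup_t\operatorname{dist}(\bar x^t;X^*)>0$, for every $u^0>0$ and every choice of pure best responses.*

*Proof* (a) All levels lie in $[0,1]$, so Theorem 2.2(a) and (b) apply with $\zeta=0$.

(b) Choose $\delta\in(0,1/4]$ such that $\gamma:=1-3\delta>\Gamma$. Take (6.1) with $\bar z=1-2\delta$, and add $g_3(x)=\delta x_2$. Let the columns of $A$ be the values of $g$ at the four vertices in (6.1); all entries lie in $[0,1]$. The nucleolus is the even mixture of the two lower vertices, at which the third payoff is zero. Since $\omega_t=\delta u_3^t\le\delta u_3^0e^{\delta\Lambda_t}$ and $\bar z-\gamma=\delta$, Lemma 6.2(b) shows that the third payoff of the averaged strategy does not tend to zero. □

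## 8 Conclusions and further research

For linear programs over a bounded polyhedron, the ergodic sequence of the multiplicative scheme treats the constraints in the order of their violations, and it treats the objective as a criterion at level zero. With exact subproblem solutions and nonincreasing step lengths satisfying (2.3), the depth to which this order is guaranteed is $\liminf_t(\log t)/\Lambda_t$. If the depth is infinite and $a_0,\dots,a_m$ span $\mathbb R^n$, then the ergodic sequence converges to a single point, independent of the initial multipliers and of how ties are broken. This holds for consistent programs as well.

Depth is paid for by speed. A positive depth forces $\Lambda_t=O(\log t)$, so the error bound $O(1/\Lambda_t)$ then decreases at best logarithmically. By Theorem 2.2(c), no nonincreasing step length sequence avoids this restriction on $\Lambda_t$ while resolving lower levels in all programs.

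We have not determined whether separate, adaptively chosen step lengths for the individual multipliers can resolve all levels at a polynomial rate. It also remains to identify the nonpolyhedral programs to which Theorem 2.2(a) extends, at least without its rate; the second example in Sect. 7.1 shows that some geometric condition is needed.

## References

1. Abernethy, J., Schapire, R.E., Syed, U.: Lexicographic optimization: algorithms and stability. In: Proceedings of AISTATS 2024, PMLR 238 (2024)
2. Andrews, R., Carpentier, J., Sathya, A.: Infeasible optimization problems and the hierarchical augmented Lagrangian method in imitation learning. arXiv:2606.00730 (2026)
3. Andrews, R., Carpentier, J., Taylor, A.: Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428 (2025)
4. Arora, S., Hazan, E., Kale, S.: The multiplicative weights update method: a meta-algorithm and applications. Theory Comput. **8**, 121–164 (2012)
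5. Beck, A., Teboulle, M.: Mirror descent and nonlinear projected subgradient methods for convex optimization. Oper. Res. Lett. **31**(3), 167–175 (2003)
6. Chiche, A., Gilbert, J.C.: How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. J. Convex Anal. **23**(2), 425–459 (2016)
7. Cominetti, R., San Martín, J.: Asymptotic analysis of the exponential penalty trajectory in linear programming. Math. Program. **67**, 169–187 (1994)
8. Descloux, J.: Approximations in $L^p$ and Chebyshev approximations. J. Soc. Ind. Appl. Math. **11**(4), 1017–1026 (1963)
9. Freund, Y., Schapire, R.E.: Adaptive game playing using multiplicative weights. Games Econ. Behav. **29**, 79–103 (1999)
10. Hochbaum, D.S., Shanthikumar, J.G.: Convex separable optimization is not much harder than linear optimization. J. ACM **37**(4), 843–862 (1990)
11. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**(4), 263–265 (1952)
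12. Kohlberg, E.: On the nucleolus of a characteristic function game. SIAM J. Appl. Math. **20**(1), 62–66 (1971)
13. Larsson, T., Patriksson, M., Strömberg, A.-B.: Ergodic, primal convergence in dual subgradient schemes for convex programming. Math. Program. **86**(2), 283–312 (1999)
14. Önnheim, M., Gustavsson, E., Strömberg, A.-B., Patriksson, M., Larsson, T.: Ergodic, primal convergence in dual subgradient schemes for convex programming, II: the case of inconsistent primal problems. Math. Program. **163**, 57–84 (2017)
15. Potters, J.A.M., Tijs, S.H.: The nucleolus of a matrix game and other nucleoli. Math. Oper. Res. **17**(1), 164–174 (1992)
16. Rockafellar, R.T.: The elementary vectors of a subspace of $R^N$. In: Bose, R.C., Dowling, T.A. (eds.) Combinatorial Mathematics and Its Applications, pp. 104–127. University of North Carolina Press, Chapel Hill (1969)
17. Sakabe, K.: Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space. arXiv:2602.08618 (2026)
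18. Schmeidler, D.: The nucleolus of a characteristic function game. SIAM J. Appl. Math. **17**(6), 1163–1170 (1969)
19. Syed, U.: Reinforcement Learning Without Rewards. PhD thesis, Princeton University (2010)
20. Yamakawa, Y., Yamanaka, S., Yamashita, N.: Augmented Lagrangian methods for convex optimization with priority constraints via an infeasibility control framework. arXiv:2605.20711 (2026)
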